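# Timeliness in long multi-hop FCFS networks: a square-root law with and without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average Age of Information (AoI) of a source whose updates cross $K$ lossless first-come first-served nodes in series, without cross traffic. The service times are independent with finite variance, and their laws may differ between links. Let $M_K$ and $s_K^2$ be the mean and variance of the total service time of an update. Under a Lindeberg-type condition, which holds for identical links of positive variance, the smallest average AoI over all causal update policies is $M_K+(c^*+o(1))s_K$ as $K\to\infty$. This is so even if the source observes every queue instantly. The constant $c^*\in(0.89,1.15)$ does not depend on the service laws, and a periodic source attains it. Under the same condition, we obtain the limiting AoI curve of a Poisson source in closed form. Its best rate is asymptotically about $1.043/s_K$, with an age of about $1.537\,s_K$ above $M_K$. Finally, for a Poisson source and identical links of positive variance, we prove that the optimal utilization strictly decreases with every added node.

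## I. Introduction

A status update collected by a low-orbit satellite may cross many inter-satellite links before it reaches a ground station. Each transmission takes a random time, so the spacing between consecutive updates drifts along the route, and an update that catches up with its predecessor has to wait. A source that sends often creates many such encounters. A source that sends rarely leaves the receiver with old information.

This trade-off is measured by the Age of Information (AoI) [1], the time since the generation of the newest delivered update. Soret, Ravikanti and Popovski [2] modeled the route as $K$ identical M/M/1 queues under the First Come First Served (FCFS) policy. They derived a lower bound on the average AoI and observed numerically that the best utilization falls as $K$ grows.

The other analyses of FCFS tandems that we know of also use exponential service. Two nodes are treated in [3], [4]. For any $K$, Chiariotti et al. [5] give bounds and an approximation that allow unequal rates, erasures and cross traffic, and Miguelez et al. [6] give further bounds. Koukoutsidis [7] proposes a formula that is additive over the nodes. Preemptive networks, which discard packets, are studied in [8], [9]. The choice of update times is better understood on a single link. There, Sun et al. [10] find the optimal policy with feedback, and Talak et al. [11] show that periodic updates are the best renewal input for an exponential server.

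In this paper, we take the network of [2] with traffic entering at the first node, and allow independent service times with arbitrary finite-variance laws. Let $M_K$ and $s_K^2$ be the mean and variance of the total service time.

1. For every $K$ and every renewal source with finite-variance interarrival times, adding a node cannot increase the largest optimal update rate. For a Poisson source and identical links of positive variance, the rate strictly decreases (Theorem 1). This proves the observation of [2].
2. Under the Lindeberg-type condition (1) below, a Poisson source of rate $a/s_K$ has average AoI $M_K+(\Phi(a)+o(1))s_K$, with one explicit function $\Phi$ for all service laws (Theorem 2). In this regime, which contains the optimal rate, the lower bound of [2] and the formula of [7] both fall short by order $\sqrt K$.
3. Under the same condition, the optimal average AoI over all causal update policies, with complete feedback, is $M_K+(c^*+o(1))s_K$. A periodic source attains this value (Theorem 3).

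We build on the Brownian limit of Glynn and Whitt [12] for a fixed number of packets in a long tandem. Two further steps are needed. One controls the infinitely many earlier packets in steady state using only second moments. The other is a lower bound that remains valid under feedback.

Section II describes the model. Section III treats renewal sources, Section IV treats sources with feedback, and Section V concludes.

## II. Setting the scene

The network has $K$ FCFS nodes in series, with infinite buffers, no losses and no other traffic. Update $i$ is generated at time $t_i$ and joins node 1. We write $Y_i=t_i-t_{i-1}$. The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the last update that has left node $K$.

The service times $S_{i,k}\ge0$ are independent. The law of $S_{i,k}$ depends only on the node $k$, and has mean $m_k>0$ and variance $\sigma_k^2<\infty$. Put
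$$M_k=\sum_{l\le k}m_l,\qquad s_k^2=\sum_{l\le k}\sigma_l^2,\qquad m_{\max}=\max_{k\le K}m_k .$$
The asymptotic results assume that $s_K>0$ and that, for every $\theta>0$, as $K\to\infty$,
$$\frac{m_{\max}}{s_K}\to0,\qquad \frac1{s_K^2}\sum_{k\le K}E\big[(S_{i,k}-m_k)^2;\ |S_{i,k}-m_k|>\theta s_K\big]\to0. \tag{1}$$
In those results the laws may also depend on $K$. Condition (1) holds whenever the links are taken from a fixed finite list of laws with positive variance, such as one law for the inter-satellite links and another for the downlink. For identical links, $M_K=Km$ and $s_K=\sigma\sqrt K$.

The time $d_{i,k}$ at which update $i$ leaves node $k$ satisfies
$$d_{i,k}=\max\{d_{i-1,k},d_{i,k-1}\}+S_{i,k},\qquad d_{i,0}=t_i. \tag{2}$$
A *path* in the array $(S_{i,k})$ increases one index by one at each step, and its weight is the sum of the entries it visits. Let $L_{i,n}$ be the largest weight of a path from $(i-n,1)$ to $(i,K)$. Iterating (2), as in [12], gives the network time
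$$T_i=d_{i,K}-t_i=\sup_n\{L_{i,n}-(t_i-t_{i-n})\}, \tag{3}$$
where the supremum is over the $n\ge0$ for which update $i-n$ exists.

A *renewal source* has $Y_i=\tau\xi_i$ for $i\in\mathbb Z$. The $\xi_i>0$ are i.i.d. with mean one and finite variance, and are independent of the service times. The update rate is $\lambda=1/\tau$. The source is Poisson if $\xi_i$ is exponential and periodic if $\xi_i=1$. Write $L_n=L_{0,n}$ and $A_n=\xi_0+\dots+\xi_{-n+1}$, with $A_0=0$. The usual expression $\lambda E[Y_0T_0+Y_0^2/2]$ for the steady-state average AoI [1], [2] becomes
$$\bar\Delta_K(\tau)=\frac\tau2E[\xi_0^2]+E[\xi_0T_0],\qquad T_0=\sup_{n\ge0}(L_n-\tau A_n). \tag{4}$$

We use three estimates. The first is Kingman's bound [13]: a random walk $Z$ with $Z(0)=0$ and centered i.i.d. steps of variance $v$ satisfies
$$E\sup_{l\ge0}\,(Z(l)-\theta l)\le \frac{v}{2\theta},\qquad\theta>0. \tag{5}$$

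For the second, take an array $(R_{j,b})$ with i.i.d. rows $j\ge0$, with $\nu$ columns, and with means in $[0,r]$. Let $Z_b(l)=\sum_{j<l}(R_{j,b}-E R_{j,b})$. A monotone path within rows $0,\dots,n$ has at most $n+\nu$ cells and meets each column in an interval. The centered sum over that interval is at most $2\max_{l\le n+1}|Z_b(l)|$. Hence, for every $\theta>0$, the weight of the path is at most
$$(n+\nu)r+2\nu\theta(n+1)+2\sum_{b=1}^{\nu}\sup_{l\ge0}\big(|Z_b(l)|-\theta l\big). \tag{6}$$

Third, for $0<\gamma<\tau$,
$$\sup_{n\ge0}(\gamma n-\tau A_n)\le\gamma+D,\qquad D=\sup_{n\ge0}\big(\gamma n-\tau(\xi_{-1}+\dots+\xi_{-n})\big). \tag{7}$$
The variable $D$ is independent of $\xi_0$, and it is integrable by (5).

Applying (5) and (6) to the service times shows that $\sup_n(L_n-\gamma n)$ is integrable for $\gamma>m_{\max}$. So for $\tau>m_{\max}$, (7) gives $\bar\Delta_K(\tau)<\infty$, and $L_n-\tau A_n\to-\infty$ almost surely. For $\tau<m_{\max}$, the law of large numbers at the slowest node gives $T_0=\infty$. For a Poisson source this also holds at $\tau=m_{\max}$, because a centered nondegenerate random walk is unbounded above.

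## III. Average Age of Information with a renewal source

### A. Analysis with $K$ nodes

Fix the sequence of links and the law of $\xi_0$. By (4), $T_0$ is a supremum of affine functions of $\tau$. Thus $\bar\Delta_K$ is convex and, by Fatou's lemma, lower semicontinuous. It is infinite for small $\tau$ and tends to infinity with $\tau$, so it has a smallest minimizer $\tau_K$. We compare $\tau_K$ with $\tau_{K+1}$, writing $T_0^K$ for the time spent in the first $K$ nodes.

Let $V_{i,k}=d_{i,k}-d_{i,k-1}$ be the system time at node $k$, and let $Y_{i,k}=d_{i,k}-d_{i-1,k}$. From (2),
$$V_{i,k}=S_{i,k}+(V_{i-1,k}-Y_{i,k-1})^+,\qquad Y_{i,k}=S_{i,k}+(Y_{i,k-1}-V_{i-1,k})^+ .$$
Start the network empty at update $-n$. Since $Y_{i,0}=\tau\xi_i$, induction shows that each $Y_{i,k}$ is nondecreasing in $\tau$ and each $V_{i,k}$ is nonincreasing. Letting $n\to\infty$,
$$T_0^{K+1}-T_0^K\ \text{ is nonincreasing in }\tau\text{ wherever }T_0^{K+1}<\infty. \tag{8}$$

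We now apply the standard comparison argument for monotone differences [14]. If $\tau_{K+1}<\tau_K$, then $\bar\Delta_K(\tau_{K+1})>\bar\Delta_K(\tau_K)$. By (4) and (8), it follows that $\bar\Delta_{K+1}(\tau_{K+1})>\bar\Delta_{K+1}(\tau_K)$, a contradiction. Hence $\tau_K\le\tau_{K+1}$.

For strictness we need the exact waiting time. Iterating (2) in $k$ for update 0 gives, for $\tau>m_{\max}$,
$$T_0^K=\sum_{k\le K}S_{0,k}+(U_K-\tau\xi_0)^+,\qquad U_K=\max_{1\le l\le K}\Big(\sum_{k\le l}V_{-1,k}-\sum_{k<l}S_{0,k}\Big). \tag{9}$$
Here $U_K=U_K(\tau)$ is at least $S_{-1,1}$, is nonincreasing in $\tau$, and is independent of $\xi_0$.

Let the source be Poisson, and take $m_{\max}<\tau'<\tau''<\tau'''$. With positive probability, $\tau'\xi_0<U_K(\tau'')<\tau''\xi_0$. On this event the waiting time in (9) is positive at $\tau'$ and zero on $[\tau'',\tau''']$, so it is not affine on $[\tau',\tau''']$. Therefore $\bar\Delta_K$ is strictly convex on $(m_{\max},\infty)$, and its minimizer is unique.

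Next fix $\tau>\max_{k\le K+1}m_k$. Almost surely, only finitely many $n$ matter in (4) in a neighborhood of $\tau$. The maximizing index $N_K$ at $\tau$ is almost surely unique, because the $\xi_i$ have a density. Thus $T_0^K$ has derivative $-A_{N_K}$ at $\tau$. Convexity allows differentiation under the expectation, so
$$\bar\Delta_{K+1}'(\tau)-\bar\Delta_K'(\tau)=-E\big[\xi_0(A_{N_{K+1}}-A_{N_K})\big].$$
By (8), $A_{N_{K+1}}\ge A_{N_K}$. Suppose that
$$P(S_{-1,k+1}>S_{0,k})>0\qquad\text{for all }k\le K. \tag{10}$$
These $K$ events are independent. When they all occur, the terms of the maximum in (9) strictly increase up to $l=K+1$, so $U_{K+1}>U_K$. Hence $U_K<\tau\xi_0<U_{K+1}$ with positive probability, and then $N_K=0<N_{K+1}$. It follows that $\bar\Delta'_{K+1}(\tau)<\bar\Delta'_K(\tau)$. Taking $\tau=\tau_{K+1}$ gives $\bar\Delta_K'(\tau_{K+1})>0$. We have proved the following.

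**Theorem 1.** *For any fixed sequence of links and any renewal source as in Section II, $\tau_K\le\tau_{K+1}$ for every $K$. For a Poisson source the minimizer is unique, and $\tau_K<\tau_{K+1}$ under (10). In particular, for a Poisson source and identical links of positive variance, the optimal utilization $m/\tau_K$ is strictly decreasing in $K$.*

### B. Analysis with many nodes

Assume (1), and choose the time unit so that $s_K=1$. Let $B_0,B_1,\dots$ be independent standard Brownian motions, independent of the source, and define
$$\Lambda_n=\max_{0=u_{n+1}\le u_n\le\dots\le u_0=1}\ \sum_{j=0}^n\big(B_j(u_j)-B_j(u_{j+1})\big).$$
For identical links, the convergence in the next lemma is due to Glynn and Whitt [12].

**Lemma 1.** *For fixed $J$, the vector $(L_n-M_K)_{n\le J}$ is bounded in $L^2$ and converges in law to $(\Lambda_n)_{n\le J}$. Hence the expectations of Lipschitz functions of this vector converge.*

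*Proof.* Let $X_j(k)=\sum_{l\le k}(S_{-j,l}-m_l)$ and $X_j^*=\max_{k\le K}|X_j(k)|$. Describing a path by the nodes at which it changes row,
$$L_n-M_K=\max_{1=k_{n+1}\le k_n\le\dots\le k_0=K}\Big\{\sum_{j=1}^nm_{k_j}+\sum_{j=0}^n\big(X_j(k_j)-X_j(k_{j+1}-1)\big)\Big\}.$$
Doob's inequality gives $E[(X_j^*)^2]\le4$, which proves the $L^2$ bound.

Under the Lindeberg condition, the polygonal line through the points $(s_k^2,X_j(k))$ converges in law to Brownian motion in $C[0,1]$ [15]. The displayed maximum differs from the continuous functional defining $\Lambda_n$, evaluated on these lines, by at most $nm_{\max}+3(n+1)\max_{j\le n,\,k\le K}|S_{-j,k}-m_k|$. This tends to zero in probability by (1). ∎

The supremum in (4) involves every $n$, so we also need an estimate that is uniform in $n$. We group the links into a fixed number of blocks, a device also used in directed percolation [16].

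**Lemma 2.** *For every $\gamma>0$ there is $K_0$ such that the variables*
$$G_K=\sup_{n\ge0}(L_n-M_K-\gamma n)^++|L_0-M_K|,\qquad K\ge K_0,$$
*are uniformly integrable.*

*Proof.* The last term has second moment one, so we only treat the supremum. Choose $\nu$ with $r:=4\sqrt{2/\nu}\le\gamma/3$. By (1), for large $K$ we have $m_{\max}\le\gamma/3$ and $\max_k\sigma_k^2\le1/\nu$. Put link $k$ in block $b$ if $s_k^2\in((b-1)/\nu,b/\nu]$, and in block 1 if $s_k=0$. Each block has total variance at most $2/\nu$.

Let $R_{j,b}$ be the largest sum of $S_{-j,k}-m_k$ over an interval of block $b$, the empty interval included. Doob's inequality gives $ER_{j,b}\le r$. A path from $(-n,1)$ to $(0,K)$ induces a monotone path in $(R_{j,b})$. Its weight is at most $M_K+nm_{\max}$ plus the weight of the induced path. By (6) with $\theta=\gamma/(6\nu)$,
$$L_n-M_K-\gamma n\le\frac{(\nu+1)\gamma}3+2\sum_{b=1}^\nu\sup_{l\ge0}\big(|Z_b(l)|-\theta l\big).$$
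It remains to show that each supremum on the right is uniformly integrable in $K$.

The variables $X_j(K)^2$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Doob's inequality for the submartingale $(|X_j(k)|-c)^+$ gives
$$E\big[((X_j^*-c)^+)^2\big]\le4E\big[((|X_j(K)|-c)^+)^2\big].$$
Thus $(X_j^*)^2$ is uniformly integrable, and so is $R_{j,b}^2\le4(X_j^*)^2$.

Given $\epsilon>0$, truncation therefore splits $Z_b$ into two centered random walks, $Z_b=Z'+Z''$. The steps of $Z'$ are bounded by a constant $\beta$ that does not depend on $K$, and those of $Z''$ have variance at most $\epsilon$. By (5), $E\sup_l(|Z''(l)|-\theta l/2)\le2\epsilon/\theta$. By Hoeffding's inequality, for $y>0$,
$$P\Big(\sup_l\big(|Z'(l)|-\theta l/2\big)>y\Big)\le2e^{-\theta y/(2\beta^2)}\sum_{l\ge1}e^{-\theta^2l/(8\beta^2)}.$$
So the supremum for $Z_b$ is at most a variable with a uniform exponential tail plus a nonnegative variable of mean at most $2\epsilon/\theta$. Since $\epsilon$ is arbitrary, the claim follows. ∎

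For $x>0$, let $w_K(x)=E[\xi_0(T_0-M_K)]$ at $\tau=x$, and define
$$w(x)=E\Big[\xi_0\sup_{n\ge0}(\Lambda_n-xA_n)\Big],\qquad F(x)=\frac x2E[\xi_0^2]+w(x). \tag{11}$$
Let $T_{0,J}=\max_{n\le J}(L_n-xA_n)$, $\gamma=x/2$ and $D_J=\sup_{n>J}(\gamma n-xA_n)$. Since $T_{0,J}\ge L_0$, we have $0\le T_0-T_{0,J}\le(G_K+D_J)^+$. As $G_K$ is independent of $\xi_0$, for every $c>0$,
$$E[\xi_0(T_0-T_{0,J})]\le E[(G_K-c)^+]+E[\xi_0(c+D_J)^+].$$
By Lemma 2, the first term is small for large $c$, uniformly in $K\ge K_0$. The second term does not depend on $K$. It vanishes as $J\to\infty$, because $D_J\to-\infty$ almost surely and (7) provides domination. Applying Lemma 1 for fixed $J$, and then monotone convergence in $J$, gives $w_K(x)\to w(x)<\infty$.

The functions $w_K$ are nonnegative and nonincreasing. The limit $w$ is convex, hence continuous, and $w(x)\to E[\xi_0\Lambda_0]=0$ as $x\to\infty$. The convergence is therefore uniform on every half-line $[x_0,\infty)$ with $x_0>0$. Moreover $w(0+)=\infty$, because $\sup_n\Lambda_n\ge\sup_jB_j(1)=\infty$. Since $w_K(x)\ge w_K(x_0)$ for $x<x_0$, small values of $x$ cannot be optimal for large $K$. Thus the minima converge, and so do the minimizers if $F$ has only one.

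We now compute $F$ for a Poisson source. Since $F$ does not depend on the service laws, we may use exponential links of mean one. We return to the original time unit and take $\lambda=a/\sqrt K$. By Reich's theorem [17], the steady-state system times $V_{-1,1},\dots,V_{-1,K}$ are independent exponentials of rate $1-\lambda$. From (9),
$$U_K=V_{-1,1}+\max_{0\le l<K}\sum_{k=1}^l(V_{-1,k+1}-S_{0,k}).$$
The summands are i.i.d., with mean $\lambda/(1-\lambda)$ and variance tending to 2. So $U_K/\sqrt K$ is bounded in $L^2$ and converges in law to
$$U^{(a)}=\max_{0\le u\le1}\big(au+\sqrt2\,B_0(u)\big).$$
Let $\Gamma$ be normal with mean $a$ and variance 2. The law of the maximum of a Brownian motion with drift gives
$$P(U^{(a)}>v)=P(\Gamma>v)+e^{av}P(\Gamma<-v),\qquad v\ge0. \tag{12}$$
The function $v\mapsto E[\xi_0(v-\xi_0/a)^+]$ vanishes for $v\le0$ and has derivative $1-(1+av)e^{-av}$ for $v>0$. Hence (9) yields
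$$F(1/a)=\frac1a+\int_0^\infty\big(1-(1+av)e^{-av}\big)P(U^{(a)}>v)\,dv. \tag{13}$$

Let $Q$ be the standard normal tail, $q=Q(a/\sqrt2)$, $\psi=e^{-a^2/4}/\sqrt\pi$ and $\Gamma^-=\max(-\Gamma,0)$. The density of $\Gamma$ at $-v$ is $e^{-av}$ times its density at $v$. Together with (12), this gives
$$\int_0^\infty(1-e^{-av})P(U^{(a)}>v)\,dv=E\Big[\Gamma-\frac{1-e^{-a\Gamma}}a\Big]=a,$$
$$\int_0^\infty ave^{-av}P(U^{(a)}>v)\,dv=\frac{1-2q}a-E[\Gamma^-]+\frac a2E[(\Gamma^-)^2].$$
Finally, $E[\Gamma^-]=\psi-aq$ and $E[(\Gamma^-)^2]=(2+a^2)q-a\psi$. Substituting in (13), $F(1/a)$ equals
$$\Phi(a)=a+\Big(\frac2a-2a-\frac{a^3}2\Big)Q\Big(\frac a{\sqrt2}\Big)+\Big(1+\frac{a^2}2\Big)\frac{e^{-a^2/4}}{\sqrt\pi}. \tag{14}$$
This $F$ is convex, analytic and not affine, so it is strictly convex. Thus $\Phi$ has a unique minimizer $a^*$. This completes the proof of our second result.

**Theorem 2.** *Assume (1). For every renewal source as in Section II and every $x_0>0$,*
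$$\sup_{x\ge x_0}\Big|\frac{\bar\Delta_K(xs_K)-M_K}{s_K}-F(x)\Big|\to0,\qquad \min_\tau\bar\Delta_K(\tau)=M_K+\big(\min_{x>0} F(x)+o(1)\big)s_K,$$
*with $F$ given by (11). For a Poisson source, $F(1/a)=\Phi(a)$, and the optimal rate satisfies $\lambda_K^*s_K\to a^*$.*

### C. Numerical evaluation

Evaluating (14) gives $\Phi(0.5)\approx2.159$, $\Phi(1)\approx1.539$ and $\Phi(2)\approx2.072$. The minimum is
$$\Phi(a^*)\approx1.537\quad\text{at}\quad a^*\approx1.043 .$$
For identical links, the optimal utilization is thus asymptotic to $a^*m/(\sigma\sqrt K)$.

We compare with earlier work for exponential links of mean one and $\lambda=a/\sqrt K$. The FCFS lower bounds of [2] and [5] keep only the term $l=K$ of the maximum in (9). The bound of [2] also replaces $\sum_{k<K}S_{0,k}$ by its mean, which lowers it further by Jensen's inequality. Keeping only $l=K$ replaces $U^{(a)}$ by $\Gamma$ in (13). These bounds therefore fall short by at least
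$$\Big(\int_0^\infty(e^{av}-1-av)P(\Gamma<-v)\,dv+o(1)\Big)\sqrt K .$$
The integral is positive, and is about $0.19$ at $a^*$.

The formula $K+K\lambda^2/(1-\lambda)+1/\lambda$ of [7] equals $K+\sqrt K/a+O(1)$ in this regime. Since $\Phi(a)>1/a$ by (13), that formula cannot be exact for large $K$.

## IV. Average Age of Information with feedback from all nodes

We now let the source choose its update times. The network is empty at $t_0=0$, and $\Delta(0)=0$. A policy maps the service times and an independent random seed, measurably, to finite times $0\le t_1\le t_2\le\cdots$ that tend to infinity.

Say that $S_{j,k}$ is *disclosed* at time $t_j+S_{j,1}+\dots+S_{j,k-1}$, the earliest time at which that transmission could start. A policy is *causal* if, for every $i$, the times $t_1,\dots,t_i$ are unchanged by any modification of the service times that preserves those $S_{j,k}$, $j<i$, disclosed by time $t_i$. This class contains every source that acts on instantaneous observations of all the queues. Define
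$$\bar\Delta^\pi=\liminf_{\mathcal T\to\infty}\frac1{\mathcal T}E\int_0^{\mathcal T}\Delta(t)\,dt,\qquad \bar\Delta_K^*=\inf_{\pi\text{ causal}}\bar\Delta^\pi .$$

### A. Analysis with $K$ nodes

An update is delayed mainly by its last few predecessors. When it is generated, they have typically covered only a small part of the route, so most of their service times are still unknown. We bound the delay using a path selected from those unknown service times.

Fix integers $J\ge3$ and $1\le h<K$, and put $\eta=1/J$. For $i>J$ and $0\le n\le J$, let $L'_{i,n}$ be the largest weight of a path from $(i-n,h+1)$ to $(i,K)$, minus $M_K-M_h$. These variables depend only on the block
$$\mathcal B_i=\{S_{i-j,k}:0\le j\le J,\ k>h\}.$$
Define
$$f(x)=\Big(\frac12-\eta\Big)x+E\max_{0\le n\le J}(L'_{i,n}-nx),\qquad\kappa=\min_{x\ge0}f(x).$$
The function $f$ is convex and $J$-Lipschitz, and does not depend on $i$. Since $EL'_{i,0}=0$, we have $f(x)\ge x/6$. So the minimum exists and $\kappa\ge0$.

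**Lemma 3.** *If $M_h\ge2J^2\kappa$, then*
$$\bar\Delta_K^*\ge M_K+\kappa-(4J+2)s_h. \tag{15}$$

*Proof.* **Step 1: spacing the updates.** Fix a causal policy $\pi$ and $\delta>0$. Let $\pi'$ run $\pi$ internally, but send an update only if at least $\delta$ has passed since the last one sent, or since time 0. It draws the service times of the omitted updates from its seed.

The decision to send an update does not depend on that update's service times. So the array seen by the internal copy of $\pi$ has the correct law. The disclosure times of an update involve only its own generation and service times, so $\pi'$ is causal.

By (2), omitting updates never delays the others. Each omitted update is generated less than $\delta$ after a sent update or after time 0. Hence the age under $\pi'$ exceeds the age under $\pi$ by at most $\delta$, and
$$\bar\Delta^\pi\ge\bar\Delta^{\pi'}-\delta. \tag{16}$$
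From now on we work with $\pi'$, for which all $Y_i\ge\delta$.

**Step 2: selecting a predecessor.** Let $\hat x$ minimize $f$, and let $N^-$ and $N^+$ be the smallest and largest maximizers of $L'_{i,n}-n\hat x$. The right derivative of $f$ at $\hat x$ is $\frac12-\eta-EN^-$, and it is nonnegative. If $\hat x=0$, take $N_i=N^-$.

If $\hat x>0$, the left derivative $\frac12-\eta-EN^+$ is nonpositive. We then choose $N_i$ between $N^-$ and $N^+$ with an independent coin, so that $EN_i=\frac12-\eta$. In both cases, with $p_j=P(N_i>j)$,
$$E[L'_{i,N_i}]=\kappa,\qquad\sum_{j=0}^{J-1}p_j=EN_i\le\frac12-\eta. \tag{17}$$

**Step 3: bounding one network time.** Define
$$P_j=\sum_{k\le h}S_{j,k},\qquad e_i=\max_{0\le j\le J}|P_{i-j}-M_h|,\qquad\mathcal E_i=\Big\{t_i-t_{i-J}<\min_{1\le j\le J}P_{i-j}\Big\}.$$
On $\mathcal E_i$, no entry of $\mathcal B_i$ that belongs to an earlier update is disclosed by time $t_i$. By causality, modifying $\mathcal B_i$ then changes neither $t_1,\dots,t_i$ nor the occurrence of $\mathcal E_i$. Thus $\mathbf 1_{\mathcal E_i}$ and $(t_1,\dots,t_i)\mathbf 1_{\mathcal E_i}$ are functions of the seed and the entries outside $\mathcal B_i$. They are therefore jointly independent of $(N_i,L'_{i,N_i})$. Causality also makes $(t_1,\dots,t_i,\mathbf 1_{\mathcal E_i})$ independent of the service times of update $i$.

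Set
$$\Theta_i=\mathbf 1_{\mathcal E_i}\Big(M_K+L'_{i,N_i}-\sum_{0\le j<N_i}Y_{i-j}\Big)+\mathbf 1_{\mathcal E_i^c}\sum_{k\le K}S_{i,k}.$$
Then $T_i\ge\Theta_i-e_i$ by (3). On $\mathcal E_i$, use the path that follows row $i-N_i$ through the first $h$ nodes and then continues optimally. Off $\mathcal E_i$, use row $i$ alone.

The same paths show that $\Theta_i-e_i\le C_i$, where $C_i$ is the sum of all service times of updates $i-J,\dots,i$. So for any $H>0$,
$$\min(T_i,H)\ge\Theta_i-e_i-(C_i-H)^+. \tag{18}$$

Fix a horizon $\mathcal T$ and let $y_i=Y_i\mathbf 1\{t_i\le\mathcal T\}$. These variables are bounded, and they vanish for $i>\mathcal T/\delta$. When $y_i>0$, we have $Y_{i-j}=y_{i-j}$. The independence properties above and (17) give
$$E[y_i\Theta_i]=E\Big[y_i\Big(M_K+\mathbf 1_{\mathcal E_i}\Big(\kappa-\sum_{j=0}^{J-1}p_jy_{i-j}\Big)\Big)\Big].$$
If $\mathcal E_i$ fails, then $t_i-t_{i-J}+e_i\ge M_h$. Hence
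$$\mathbf 1_{\mathcal E_i^c}\le\frac1{M_h}\Big(\sum_{j=0}^{J-1}Y_{i-j}+e_i\Big).$$
Put $\tilde p_j=p_j+\kappa/M_h$ and $\varepsilon_i=2e_i+(C_i-H)^+$. Combining the last two displays with (18), and using $\kappa/M_h\le1/(2J^2)$, we get
$$E[y_i\min(T_i,H)]\ge E\Big[y_i\Big(M_K+\kappa-\sum_{j=0}^{J-1}\tilde p_jy_{i-j}-\varepsilon_i\Big)\Big],\qquad\sum_{j=0}^{J-1}\tilde p_j\le\frac{1-\eta}2. \tag{19}$$

**Step 4: summing the areas.** The age $\Delta(t)$ is the length of the set of $r\in[0,t]$ such that no update generated after $r$ has been delivered by time $t$. For $r\in[t_{i-1},t_i)$, this condition holds exactly when $r\le t<t_i+T_i$. Integrating first over $t$, and writing $z=\mathcal T-\sum_{i\ge1}y_i$,
$$\int_0^{\mathcal T+H}\Delta(t)\,dt\ge\sum_{i\ge1}\Big(\frac{y_i^2}2+y_i\min(T_i,H)\Big)+\frac{z^2}2 .$$
Take expectations and apply (19) for $J<i\le\mathcal T/\delta$. We use the inequalities
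$$\sum_{i>J}y_iy_{i-j}\le\sum_{i\ge1}y_i^2,\qquad y_i\varepsilon_i\le\frac\eta4y_i^2+\frac{\varepsilon_i^2}\eta .$$
Since all the $\varepsilon_i$ have the same law,
$$E\int_0^{\mathcal T+H}\Delta(t)\,dt\ge E\Big[(M_K+\kappa)\sum_{i>J}y_i+\frac\eta4\sum_{i\ge1}y_i^2+\frac{z^2}2\Big]-\frac{\mathcal T}{\delta\eta}E[\varepsilon_{J+1}^2].$$
Completing the squares in $y_1,\dots,y_J$ and $z$ shows that the expression in brackets is at least $(M_K+\kappa)\mathcal T-(J^2+\frac12)(M_K+\kappa)^2$.

Divide by $\mathcal T$, let $\mathcal T\to\infty$, and then let $H\to\infty$. As $C_{J+1}$ is square integrable, $E[\varepsilon_{J+1}^2]\to4E[e_{J+1}^2]\le4(J+1)s_h^2$. With (16), this gives
$$\bar\Delta^\pi\ge M_K+\kappa-\delta-\frac{4J(J+1)s_h^2}\delta .$$
Optimizing over $\delta>0$ proves (15). ∎

### B. Analysis with many nodes

For a periodic source, (11) and its minimum are
$$F_{\rm per}(x)=\frac x2+E\sup_{n\ge0}(\Lambda_n-nx),\qquad c^*=\min_{x>0}F_{\rm per}(x). \tag{20}$$
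Let $x^*$ be a minimizer. With period $\tau$ and an empty start, the area under $\Delta$ on $[0,\mathcal T]$ is at most $\sum_{i=1}^{\lceil\mathcal T/\tau\rceil}(\tau^2/2+\tau T_i)$. By (3), $ET_i$ is at most its steady-state value. So the average AoI is at most $\bar\Delta_K(\tau)$, even when it is defined with $\limsup$. By Theorem 2, the period $x^*s_K$ gives an average AoI of at most $M_K+(c^*+o(1))s_K$.

For the converse, assume (1) and again take $s_K=1$. We need an initial segment of the route with large mean and small variance. By (1), there is a sequence $\theta_K\to0$ such that
$$\ell_K:=\sum_{k\le K}E\big[(S_{i,k}-m_k)^2;\ |S_{i,k}-m_k|>\theta_K\big]\to0 .$$
Service times are nonnegative, so $E|S_{i,k}-m_k|\le2m_k$. Therefore
$$s_h^2\le\ell_K+2\theta_KM_h\qquad\text{for all }h\le K.$$
The case $h=K$ gives $M_K\ge(1-\ell_K)/(2\theta_K)$. For large $K$ there is thus a first index $h$ with $M_h\ge\theta_K^{-1/2}$, and it satisfies $M_h\le\theta_K^{-1/2}+m_{\max}$. For this choice, $M_h\to\infty$ and $s_h\to0$. In particular, $h<K$ for large $K$.

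The links $h+1,\dots,K$ satisfy (1), and their total variance tends to one. For fixed $J$, Lemma 1 therefore gives
$$f(x)\to f_J(x):=\Big(\frac12-\frac1J\Big)x+E\max_{0\le n\le J}(\Lambda_n-nx).$$
All these functions are $J$-Lipschitz and at least $x/6$, so $\kappa\to c_J:=\min_{x\ge0}f_J(x)$. The hypothesis of Lemma 3 then holds for large $K$, and (15) gives
$$\liminf_{K\to\infty}(\bar\Delta_K^*-M_K)\ge c_J .$$

As $J\to\infty$, $f_J$ increases to $F_{\rm per}$ on $[0,\infty)$, where $F_{\rm per}(0)=\infty$. So $c_J$ increases to a limit $c_\infty\le c^*$. The sets $\{x\ge0:f_J(x)\le c_\infty\}$ are nonempty, compact and nested. A common point satisfies $F_{\rm per}(x)\le c_\infty$, which shows that $c_\infty=c^*$. We have proved our main result.

**Theorem 3.** *Assume (1). The optimal average AoI over all causal policies satisfies*
$$\bar\Delta_K^*=M_K+(c^*+o(1))\,s_K\qquad(K\to\infty),$$
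*where $c^*$ is given by (20) and does not depend on the service laws. Periodic updates with period $x^*s_K$ attain this value without feedback. For identical links of mean $m$ and variance $\sigma^2\in(0,\infty)$, the optimum is $Km+(c^*+o(1))\sigma\sqrt K$.*

### C. Numerical evaluation

The variable $\Lambda_n$ has the law of the largest eigenvalue of an $(n+1)\times(n+1)$ matrix from the Gaussian unitary ensemble [18]. After Brownian scaling, the supremum in (20) is a particle displacement in the system of Ferrari, Spohn and Weiss, who express its law as a Fredholm determinant [19, Prop. 2.2]. We have no closed form for $c^*$, but it can be bounded directly.

For a lower bound, keep only $n=0$ and $n=1$ in (20). We have $E\Lambda_0=0$. The difference $W=\Lambda_1-\Lambda_0=\max_{u\le1}(B_1(u)-B_0(u))$ is distributed as $\sqrt2$ times the absolute value of a standard normal variable. If $\omega$ is the median of $W$, then for every $x$,
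$$F_{\rm per}(x)\ge\frac x2+E[W-x;\ W>\omega]=E[W;\ W>\omega]\approx0.899 .$$

For an upper bound, use exponential links of mean one with $\tau=x\sqrt K$. By (3) and (9), $U_K$ is a supremum of affine functions of $\xi_{-1},\xi_{-2},\dots$. Jensen's inequality, conditionally on the service times, shows that $E(U_K-\tau)^+$ is no larger for a periodic source than for a Poisson source of the same rate. Dividing by $\sqrt K$ and passing to the limit,
$$F_{\rm per}(x)\le\frac x2+\int_x^\infty P(U^{(1/x)}>v)\,dv .$$
By (12), the right side is about $1.147$ at $x=1.6$. Hence
$$0.89<c^*<1.15 .$$
In a long network, the age in excess of $M_K$ for the best Poisson source is therefore between $1.33$ and $1.73$ times the optimal excess.

## V. Conclusions

We have determined the optimal average AoI of a long lossless FCFS line up to $o(s_K)$, for independent service times satisfying (1). To this order, the route matters only through the mean and variance of its total service time. Replacing Poisson updates by periodic ones reduces the excess age by a constant factor, while complete feedback gains only a further $o(s_K)$. We have also proved, for every $K$, the decrease of the optimal utilization observed in [2].

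The size of the $o(s_K)$ term remains open. So do the corresponding laws when traffic enters at intermediate nodes, or when the service times of an update are correlated across links.
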